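\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bxi}{\bm{\xi}}

\title{A Short Proof of Posterior Contraction\\
for Spectral Regression on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof of Durastanti's contraction theorem for
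truncated isotropic Gaussian priors in random-design regression on the sphere.
The error of a posterior draw solves one linear equation, and one variance
estimate controls the effect of the design on it.
No matrix Chernoff bound or Gaussian tail inequality is needed.
The proof treats the exact posterior, allows unbounded regression functions,
and gives a constant multiple of the rate as the contraction radius.
It also identifies the leading term of the loss.
\medskip

\noindent\textbf{Keywords:}
Posterior contraction; Gaussian series priors; Spherical harmonics;
Random design.
\medskip

\noindent\textbf{MSC (2020):} 62G08; 62G20; 60G15
\end{abstract}

\section{Introduction}

Isotropic Gaussian fields are standard priors for regression on the unit sphere
$\Sd$. Keeping only the harmonics of degree at most $L_n$ gives a conjugate
finite-dimensional prior, and a basic question is how fast its posterior
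concentrates around the regression function $f_0$.
The main theorem of Durastanti \cite[Theorem~3.3]{D1} addresses this question
under uniform random design.
If the prior variances decay like $\ell^{-2\alpha}$ with $\alpha>d/2$, if
$L_n\simeq n^{1/(2\alpha+d)}$, and if $f_0$ has Sobolev regularity
$0<\beta\le\alpha$, then the posterior concentrates on the $L^2$-ball of radius
$Mn^{-\beta/(2\alpha+d)}$ around $f_0$.
Two points require care: $f_0$ can be unbounded when $\beta\le d/2$, and $M$ is
not allowed to grow with $n$.

The argument in \cite{D1} identifies the regression with a Gaussian sequence
model. This replaces the empirical Gram matrix of the harmonics by the identity,
which is not exact under random design.
The revised version \cite{D2} corrects this point.
It uses matrix Chernoff inequalities \cite{Tropp} to construct a favourable
event for the design, and obtains a bias--variance bound for the posterior
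second moment on that event \cite[Lemma~3 and Theorem~9]{D2}.
This is the work closest to ours.
Earlier, Bhattacharya and Pati \cite{BP} analysed truncated Gaussian priors by
the matrix Bernstein inequality and a Wasserstein coupling.
Rosa \cite{Rosa} applies the same inequality to wider classes of priors, under
boundedness or uniform approximation assumptions on $f_0$.
Note that a second-moment bound of the order of the squared rate leaves, by
Markov's inequality, a mass $O(M^{-2})$ outside the ball, so a constant $M$
calls for a further argument.

We do not estimate the posterior mean and the posterior spread separately.
We draw one function from the posterior and condition on the design alone.
The observation noise and the posterior randomness then merge into a single
Gaussian vector, and the error solves the linear equation \eqref{eq:key} below.
At the prescribed truncation level, the matrix of this equation tends to the
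identity and the remaining terms are negligible.
Everything needed about the design comes from the variance of a sample mean.
The law of large numbers then gives the loss up to a lower-order term, so the
constant $M$ needs no additional step.

The ingredients are classical.
Controlling a Gram matrix through its second moment is Newey's device for series
estimators \cite{Newey}, and the orthogonality of the approximation error is
used as in \cite{BCCK}.
Gaussian posterior draws are written as solutions of perturbed normal equations
in the simulation literature \cite{PY}.
The negligible effect of a sufficiently flat prior in growing dimension is
familiar from Bernstein--von Mises theorems \cite{Bontemps}.
Our contribution is to show that these facts suffice for the whole theorem.

\paragraph{Plan of the paper.}
Section~\ref{sec:prelim} recalls what we need about spherical harmonics.
Section~\ref{sec:model} states the theorem.
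Section~\ref{sec:compl} contains two complements that its proof does not use:
one covers the diagonal formula of \cite{D1}, and the other covers the more
general designs and truncation levels of \cite{D2}.
The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and the normalization of the harmonics.

\paragraph{Notation.}
Integrals and the $L^2$-norm $\|\cdot\|$ refer to the uniform probability
measure on $\Sd$, $d\ge1$.
Vectors are in boldface, $|\cdot|$ is the Euclidean norm, and
$\|\cdot\|_{\mathrm{op}}\le\|\cdot\|_{\mathrm F}$ are the operator and Frobenius
norms. We write $\preceq$ for the order on symmetric matrices.
The relations $\lesssim$ and $\simeq$ hold up to constants independent of the
sample size and the truncation level.

\paragraph{Harmonic structure.}
Let $\{Y_{\ell,m}:\ell\ge0,\ 1\le m\le M_{d,\ell}\}$ be a real orthonormal basis
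of spherical harmonics, with Laplace--Beltrami eigenvalues
$\lambda_\ell=\ell(\ell+d-1)$.
We have $M_{d,\ell}\simeq(1+\ell)^{d-1}$, and the addition formula gives
$\sum_mY_{\ell,m}(x)^2=M_{d,\ell}$ for all $x$; see \cite[Chapter~2]{AH}.
For $L\ge1$, the vector $\bphi(x)=(Y_{\ell,m}(x))_{\ell\le L,\,m}$ therefore has
dimension $N\simeq L^d$ and satisfies
\begin{equation}\label{eq:harm}
\int\bphi\bphi^\top=I,\qquad |\bphi(x)|^2=N\quad(x\in\Sd).
\end{equation}
The Sobolev space $H^\beta(\Sd)$ has squared norm
$\|g\|_{H^\beta}^2=\sum_{\ell,m}(1+\lambda_\ell)^\beta(\int gY_{\ell,m})^2$.
We split the regression function as $f_0=\ba_0^\top\bphi+r$, where
$\ba_0=\int f_0\bphi$. Since $\lambda_\ell\ge\ell^2$,
\begin{equation}\label{eq:tail}
\int r\bphi=0,\qquad \|r\|\le L^{-\beta}\|r\|_{H^\beta}
\le L^{-\beta}\|f_0\|_{H^\beta}.
\end{equation}

\section{Bayesian Regression on the Sphere}\label{sec:model}

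This section describes the model and its posterior, and states the theorem.

\subsection{Model, prior and posterior}

The data are
\[
y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where the $x_i$ are uniform on $\Sd$, the $\varepsilon_i$ are
$\mathcal N(0,\sigma^2)$ with known $\sigma>0$, and all these variables are
independent.
Under the prior truncated at degree $L$, the function is $f=\ba^\top\bphi$, with
independent coefficients $a_{\ell,m}\sim\mathcal N(0,C_\ell)$.

\begin{condition}[Polynomial spectrum]\label{cond}
For some $\alpha>d/2$ and $c_1,c_2>0$,
\[
c_1(1+\lambda_\ell)^{-\alpha}\le C_\ell\le c_2(1+\lambda_\ell)^{-\alpha},
\qquad\ell\ge0.
\]
\end{condition}

Put
\[
G=\frac1n\sum_{i=1}^n\bphi(x_i)\bphi(x_i)^\top,\qquad
\hat{\ba}=\frac1n\sum_{i=1}^ny_i\bphi(x_i),\qquad
\Lambda=\operatorname{diag}\Bigl(\frac{\sigma^2}{nC_\ell}\Bigr)_{\ell\le L,\,m}.
\]
The product of the likelihood and the prior density is proportional to
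$\exp\{-\frac{n}{2\sigma^2}(\ba^\top(G+\Lambda)\ba-2\ba^\top\hat{\ba})\}$.
Hence the posterior $\Pi(\cdot\mid\bm y,\bm x)$ is given by
\begin{equation}\label{eq:post}
\ba\mid\bm y,\bm x\ \sim\
\mathcal N\Bigl((G+\Lambda)^{-1}\hat{\ba},\ \frac{\sigma^2}{n}(G+\Lambda)^{-1}\Bigr).
\end{equation}
From now on $f=\ba^\top\bphi$ is a posterior draw, and $\PP$, $\E$ refer to the
joint law of the data and this draw. Thus
$\PP(f\in B)=\E\,\Pi(B\mid\bm y,\bm x)$ for every Borel set $B$.

\subsection{Posterior contraction}

\begin{theorem}[Contraction of the truncated posterior]\label{thm:main}
Assume Condition~\ref{cond}, let $f_0\in H^\beta(\Sd)$ with $0<\beta\le\alpha$,
and set
\[
L=L_n\simeq n^{1/(2\alpha+d)},\qquad\rho_n=n^{-\beta/(2\alpha+d)}.
\]
Then, for every sufficiently large constant $M$,
\begin{equation}\label{eq:contr}
\E\,\Pi\bigl(f:\|f-f_0\|>M\rho_n\mid\bm y,\bm x\bigr)\longrightarrow0
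\qquad(n\to\infty).
\end{equation}
More precisely,
\begin{equation}\label{eq:loss}
\|f-f_0\|^2=\|r\|^2+\frac{2\sigma^2N}{n}+o_{\PP}(\rho_n^2).
\end{equation}
Both statements hold uniformly over each ball $\|f_0\|_{H^\beta}\le R$, with the
threshold for $M$ depending on $R$.
\end{theorem}

Statement \eqref{eq:contr} for a fixed $f_0$ is \cite[Theorem~3.3]{D1}.
It includes the Mat\'ern spectra $C_\ell=(\kappa^2+\lambda_\ell)^{-\alpha}$,
$\kappa>0$. The expansion and the uniformity are by-products of the proof.

\begin{remark}[The best constant]
For a fixed $f_0$ we have $\|r\|_{H^\beta}\to0$, so $\|r\|=o(\rho_n)$ by
\eqref{eq:tail}.
If $\beta<\alpha$, then also $N/n=o(\rho_n^2)$, and \eqref{eq:loss} gives
\eqref{eq:contr} for every $M>0$.
If $\beta=\alpha$ and $N/n^{d/(2\alpha+d)}\to c$, the expectation in
\eqref{eq:contr} tends to $0$ for $M>\sigma\sqrt{2c}$ and to $1$ for
$M<\sigma\sqrt{2c}$.
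\end{remark}

\section{Complements}\label{sec:compl}

This section treats the two neighbouring settings found in \cite{D1,D2}.

\paragraph{The diagonal formula.}
The computations of \cite{D1} use the product measure $\widetilde\Pi$ obtained
by putting $I$ in place of $G$ in \eqref{eq:post}.
It is the posterior in the sequence model
$\hat{\ba}\sim\mathcal N(\ba_0,\sigma^2I/n)$, though not in the regression model.
The contraction statement also holds under this reading.

\begin{proposition}[Diagonal shrinkage]\label{prop:diag}
Under the assumptions of Theorem~\ref{thm:main}, statement \eqref{eq:contr}
holds for $\widetilde\Pi$, whether $\hat{\ba}$ comes from the sequence model or
from the regression data.
\end{proposition}

\paragraph{Other designs and truncation levels.}
Our proof of Theorem~\ref{thm:main} uses $N^2=o(n)$, which follows from its
hypotheses.
The bound of \cite{D2} allows $N\log N=o(n)$ and any design density bounded away
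from zero and infinity.
Matrix concentration can be avoided in that range as well, by the leave-one-out
method \cite{Zhang,MR}.
The variance estimate below is that of Mourtada and Rosasco \cite{MR}.
Their bias estimate assumes a well-specified linear model, so we work with
residuals instead.

\begin{proposition}[Arbitrary design and truncation]\label{prop:general}
Assume Condition~\ref{cond}, so that
$\tau=1+\sigma^{-2}\sum_{\ell\ge0}M_{d,\ell}C_\ell$ is finite.
Let the design points have any common law $Q$, and let $f_0\in L^2(Q)$.
For all $n,L\ge1$ and $\bu\in\mathbb R^N$,
\[
\E\|f-f_0\|_{L^2(Q)}^2\le
\tau^2\Bigl(\|\bu^\top\bphi-f_0\|_{L^2(Q)}^2+\bu^\top\Lambda\bu\Bigr)
+\frac{2\tau\sigma^2N}{n}.
\]
\end{proposition}

If $Q$ has a density bounded away from zero and infinity and
$f_0\in H^\beta(\Sd)$, $\beta>0$, the choice $\bu=\ba_0$ gives
\[
\E\|f-f_0\|^2\lesssim L^{-2\beta}+\frac{L^{2\max(\alpha-\beta,0)}+L^d}{n},
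\]
with no restriction on $L$ and no exceptional event.
This yields the rates of \cite{D2} in root mean square.
They are $n^{-\beta/(2\beta+d)}$ for $\beta\ge\alpha-d/2$ and
$L\simeq n^{1/(2\beta+d)}$, and $n^{-\beta/(2\alpha)}$ for $\beta<\alpha-d/2$
and $L\simeq n^{1/(2\alpha)}$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\|f_0\|_{H^\beta}\le R$. All estimates depend on $f_0$ only through $R$.
Since $n\simeq L^{2\alpha+d}$ and $N\simeq L^d$,
\begin{equation}\label{eq:scales}
\rho_n\simeq L^{-\beta},\qquad
\frac Nn\simeq L^{-2\alpha}\lesssim\rho_n^2,\qquad
\frac{N^2}{n}\simeq L^{d-2\alpha}\to0.
\end{equation}

\medskip
\textit{Step 1: The equation for the error.}
Put $\bm e=n^{-1}\sum_ir(x_i)\bphi(x_i)$. Given $\bm x$, the vectors
\[
\hat{\ba}-G\ba_0-\bm e=\frac1n\sum_{i=1}^n\varepsilon_i\bphi(x_i)
\qquad\text{and}\qquad(G+\Lambda)\ba-\hat{\ba}
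\]
are centered Gaussian, with covariances $\sigma^2G/n$ and
$\sigma^2(G+\Lambda)/n$.
They are conditionally independent, because by \eqref{eq:post} the law of the
second given $(\bm y,\bm x)$ does not involve $\bm y$. Adding them gives
\begin{equation}\label{eq:key}
(G+\Lambda)(\ba-\ba_0)=\bm e-\Lambda\ba_0
+\sigma\sqrt{2/n}\,\bigl(G+\tfrac12\Lambda\bigr)^{1/2}\bxi,
\qquad\bxi\sim\mathcal N(0,I).
\end{equation}

\medskip
\textit{Step 2: The negligible terms.}
By independence and \eqref{eq:harm}, every $g\in L^2(\Sd)$ satisfies
\[
\E\Bigl|\frac1n\sum_{i=1}^ng(x_i)\bphi(x_i)-\int g\bphi\Bigr|^2
\le\frac1n\int g^2|\bphi|^2=\frac Nn\|g\|^2.
\]
The vector on the left is $\bm e$ when $g=r$, and is a column of $G-I$ when $g$
is one of the $N$ coordinates of $\bphi$.
Hence, by \eqref{eq:tail} and \eqref{eq:scales},
\[
\E|\bm e|^2\le\frac Nn\|r\|^2=o(\rho_n^2),\qquad
\E\|G-I\|_{\mathrm F}^2\le\frac{N^2}{n}\to0.
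\]
The entries of $\Lambda$ at degree $\ell\le L$ are
$\lesssim(1+\lambda_\ell)^\alpha/n$, so
\[
|\Lambda\ba_0|\lesssim\frac{(1+\lambda_L)^{\alpha-\beta/2}}{n}\,R
\lesssim L^{-d}\rho_n,\qquad
\|\Lambda\|_{\mathrm{op}}\lesssim L^{-d}.
\]

\medskip
\textit{Step 3: Taking norms.}
By Step~2 and Markov's inequality, $|\bm e-\Lambda\ba_0|=o_\PP(\rho_n)$, and both
$G+\Lambda$ and $G+\frac12\Lambda$ are $I+o_\PP(1)$ in operator norm.
The law of large numbers gives $|\bxi|^2/N\to1$ in probability.
Taking norms in \eqref{eq:key}, we obtain
\[
|\ba-\ba_0|=(1+o_\PP(1))\,\sigma\sqrt{2N/n}+o_\PP(\rho_n).
\]
Since $\|f-f_0\|^2=\|r\|^2+|\ba-\ba_0|^2$ and $N/n\lesssim\rho_n^2$, this proves
\eqref{eq:loss}.
By \eqref{eq:tail} and \eqref{eq:scales}, there is a constant $M_0$ with
$\|r\|^2+2\sigma^2N/n\le M_0^2\rho_n^2$.
Thus $\PP(\|f-f_0\|>M\rho_n)\to0$ for every $M>M_0$, which is \eqref{eq:contr}.
\end{proof}

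\begin{proof}[Proof of Proposition~\ref{prop:diag}]
In the sequence model, the preceding proof applies with $G=I$ and $\bm e=0$.
With regression data, a draw from $\widetilde\Pi$ satisfies
\[
(I+\Lambda)(\ba-\ba_0)=\hat{\ba}-\ba_0-\Lambda\ba_0
+\sigma n^{-1/2}(I+\Lambda)^{1/2}\bxi,\qquad\bxi\sim\mathcal N(0,I).
\]
By the estimates above, it suffices to show that $|\hat{\ba}-\ba_0|$ is at most
a constant times $\rho_n$ with probability tending to one.
This vector is the average of the independent centered vectors
$\bz_i=y_i\bphi(x_i)-\ba_0$, so
\[
\E|\hat{\ba}-\ba_0|^2\le(\|f_0\|^2+\sigma^2)N/n.
\]
If $\beta<\alpha$, this is $o(\rho_n^2)$ and Markov's inequality applies.

If $\beta=\alpha$, Cauchy--Schwarz and the addition formula give
\[
\|f_0\|_\infty^2\le\|f_0\|_{H^\alpha}^2
\sum_{\ell\ge0}M_{d,\ell}(1+\lambda_\ell)^{-\alpha}<\infty.
\]
Hence $\E|\bz_1|^4\lesssim N^2$ and
$S=\E\bz_1\bz_1^\top\preceq(\|f_0\|_\infty^2+\sigma^2)I$.
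The variables $|\bz_i|^2$ and $\bz_i^\top\bz_j$, $i<j$, are pairwise
uncorrelated, so
\[
\operatorname{Var}|\hat{\ba}-\ba_0|^2
\le\frac{\E|\bz_1|^4}{n^3}+\frac{2\|S\|_{\mathrm F}^2}{n^2}
\lesssim\frac{N^2}{n^3}+\frac{N}{n^2}=o(\rho_n^4).
\]
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Draw a further independent point $x_0\sim Q$, and write $\bphi_i=\bphi(x_i)$ and
$A=n(G+\Lambda)$.
By \eqref{eq:post}, given $x_1,\dots,x_n$ the vector $\ba$ has mean
$\bb=A^{-1}\sum_{i=1}^nf_0(x_i)\bphi_i$ and covariance
$\sigma^2(A^{-1}+nA^{-1}GA^{-1})\preceq2\sigma^2A^{-1}$. Therefore
\begin{equation}\label{eq:risk}
\E\|f-f_0\|_{L^2(Q)}^2\le\E\bigl(\bb^\top\bphi_0-f_0(x_0)\bigr)^2+2\sigma^2\,\E v,
\qquad v=\bphi_0^\top A^{-1}\bphi_0.
\end{equation}
Since $A\succeq n\Lambda$, the addition formula gives $1+v\le\tau$.

Let $A_+=A+\bphi_0\bphi_0^\top$, and let $\bb_+$ minimize
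\[
J(\bu)=\sum_{i=0}^n\bigl(\bu^\top\bphi_i-f_0(x_i)\bigr)^2+n\bu^\top\Lambda\bu.
\]
We have $A_+A^{-1}\bphi_0=(1+v)\bphi_0$, and the normal equations give
$A(\bb-\bb_+)=(\bb_+^\top\bphi_0-f_0(x_0))\bphi_0$. It follows that
\[
v=(1+v)\,\bphi_0^\top A_+^{-1}\bphi_0,\qquad
\bb^\top\bphi_0-f_0(x_0)=(1+v)\bigl(\bb_+^\top\bphi_0-f_0(x_0)\bigr).
\]
Both $A_+$ and $\bb_+$ are symmetric functions of $x_0,\dots,x_n$.
After bounding $1+v$ by $\tau$, we may therefore average over these $n+1$ points:
\begin{gather*}
\E v\le\frac{\tau}{n+1}\,
\E\operatorname{tr}\Bigl(A_+^{-1}\sum_{i=0}^n\bphi_i\bphi_i^\top\Bigr)
\le\frac{\tau N}{n+1},\\
\E\bigl(\bb^\top\bphi_0-f_0(x_0)\bigr)^2
\le\frac{\tau^2\,\E J(\bb_+)}{n+1}\le\frac{\tau^2\,\E J(\bu)}{n+1}.
\end{gather*}
Finally,
$\E J(\bu)=(n+1)\|\bu^\top\bphi-f_0\|_{L^2(Q)}^2+n\bu^\top\Lambda\bu$, and
substitution in \eqref{eq:risk} gives the claim.
\end{proof}

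\end{document}
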